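# Minimax Rates for the Whole Spectrum in Eigen-Adjusted Functional Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eigen-adjusted functional principal component analysis lets a $p$-dimensional covariate act on the eigenvalues of a covariance function while the eigenfunctions stay fixed. For sparse data and eigenvalues of order $k^{-a}$, Jiang, Lila, Aston and Wang give the uniform rate $(\log n/n)^{a/\{3(a+2)\}}$ for the covariate-specific eigenvalues. We construct an estimator that needs only two noisy measurements per curve. For eigenvalues that are twice differentiable in the covariate, it attains the rate $(\log n/n)^{2/(p+4)}$, uniformly over the covariate and over all eigenvalues, if $p\ge2$ or $a>5$. This rate is minimax for any number of measurements per curve. In the remaining case, $p=1$ and $3<a\le5$, the minimax rate for sparsely observed, mean-square Lipschitz curves is $n^{-14a/(33a+10)}$, up to logarithms. The minimax exponent for sparse data is also determined for every order of smoothness in the covariate.

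## 1 INTRODUCTION

Functional principal component analysis (FPCA) summarizes random curves through the spectrum of their covariance operator. When each curve comes with a covariate, that spectrum may change with the covariate. Cardot (2007) and Jiang and Wang (2010) let both eigenvalues and eigenfunctions vary. Jiang, Lila, Aston and Wang (2022), henceforth JLAW, let only the eigenvalues vary, which extends the common principal components of Flury (1984). A related model is studied by Zhang et al. (2023).

The main result of JLAW, their Theorem 3.4, is a uniform error bound for a weighted least squares estimator of a growing number of eigenvalues. The bound deteriorates polynomially with that number, and no lower bound accompanies it.

More is known without covariates. Hall, Müller and Wang (2006) treat components of fixed index. For growing indices, Zhou, Wei and Yao (2025) give upper bounds, and Yan and Yao (2026) give minimax rates for eigenfunctions and subspaces. Chang and Hu (2026) obtain matching bounds in a local model, and Cai, Li and Hu (2026) develop joint inference. These results do not address the main feature of the eigen-adjusted model: all subjects are informative about the eigenfunctions, but only those with covariate near $z$ are informative about the eigenvalues at $z$. To our knowledge, the bound of JLAW has remained the best one for this problem.

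In this paper we determine the minimax exponent for the entire eigenvalue sequence. Suppose that the eigenvalues are $\beta$-smooth in the covariate and of order $k^{-a}$. For sparse data the minimax rate is $n^{-1/R}$, up to logarithms, where $\kappa=p/\beta$ and

$$R=\max(R_1,R_2,R_3),\qquad R_1=2+\kappa,\quad R_2=\frac{15+3\kappa+5/a}{7},\quad R_3=\frac52. \tag{1.1}$$

The term $R_1$ corresponds to estimating one regression function, and $R_3$ to detecting a small eigenvalue with an oscillating eigenfunction. The term $R_2$ arises when neighbouring eigenfunctions cannot be told apart. When $R=R_1>R_2$, our bounds match including the logarithm, for sparse and dense data alike.

Several of our tools are borrowed. Hyperbolic truncation of multilinear estimators goes back to Kerkyacharian and Picard (1996) and Robins et al. (2008). Chang and Hu (2026) correct a fixed eigenvalue for the energy outside a fitted subspace. Gap-weighted perturbation bounds appear in Jirak and Wahl (2020). Lemma B.1 uses the variational method of Catoni and Giulini (2017), and the lower bounds use random-sign mixtures as in Cai, Ma and Wu (2015).

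Section 2 sets out the model. Section 3 contains the estimator and the results, and Section 4 lists what remains open. The assumptions are in Appendix A and the proofs are in Appendices B and C.

## 2 EIGEN-ADJUSTED FPCA

Subject $i=1,\dots,n$ has a covariate $Z_i\in[0,1]^p$ and measurements

$$Y_{ij}=\mu(T_{ij},Z_i)+U_i(T_{ij})+\varepsilon_{ij},\qquad j=1,\dots,N_i .$$

The counts $N_i\ge2$ are nonrandom and may depend on $n$. The pairs $(Z_i,U_i)$, the times $T_{ij}\in[0,1]$ and the centred errors $\varepsilon_{ij}$ form three independent i.i.d. families. Given $Z=z$, the process $U$ is centred, with covariance

$$\Gamma(s,t,z)=\sum_{k\ge1}\lambda_k(z)\phi_k(s)\phi_k(t),\qquad \lambda_1(z)>\lambda_2(z)>\cdots>0 .$$

The $\phi_k$ are unknown and orthonormal in $L^2[0,1]$, and the series converges pointwise. The pooled covariance $\Gamma^*=\mathrm E\,\Gamma(\cdot,\cdot,Z)$ has eigenvalues $\lambda_k^*=\mathrm E\lambda_k(Z)$. Let $\mathcal P$ be the class of models satisfying A.1–A.6. The loss is

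$$\mathcal L(\hat\lambda)=\sup_{z\in[0,1]^p}\ \sup_{k\ge1}|\hat\lambda_k(z)-\lambda_k(z)| .$$

Let $G$ and $H_z$ be the operators with kernels $\Gamma^*$ and $\Gamma(\cdot,\cdot,z)$, and let $\nu_k(\cdot)$ denote the $k$-th largest eigenvalue. The two operators have the same eigenfunctions in the same order. Hence, for every $u>0$,

$$\lambda_k(z)=\{\nu_k(G+uH_z)-\nu_k(G)\}/u . \tag{2.1}$$

Our estimator is an empirical version of (2.1). A small $u$ reduces the noise in the estimate of $H_z$ relative to the gaps of $G$. In exchange, the two eigenvalues in (2.1) must be estimated very precisely, which calls for a bias correction.

## 3 ESTIMATION

Let $K\ge1$ be a tuning parameter, and put

$$\rho=(\log n/n)^{1/R},\qquad q=\max\{2+\kappa+1/a-R,\ 1/(4a)\},\qquad u=\rho^q,\qquad \eta=u\rho .$$

Let $J$ be the least integer with $\{(1+K^{-1/2})/4\}^J\le u$, and put

$$L=\lceil\rho^{-1/a}\rceil,\qquad d_0=\lceil\rho^{-1/2}\rceil,\qquad d=2^Jd_0 .$$

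Split the subjects into three parts of size $\lfloor n/3\rfloor$. Split the second part into $J+2$ folds of size $m=\lfloor n/\{3(J+2)\}\rfloor$, numbered $-1,0,\dots,J$.

We write $[x]_\tau$ for $x$ clipped to $[-\tau,\tau]$, and $\operatorname{sym}A=(A+A^T)/2$. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_F$. The orthogonal projection onto step functions with $b$ equal bins is $\Pi_b$. Undefined averages, inverses and maxima are set to zero.

Constants $c,C>0$ do not depend on $n$, $K$ or the model in $\mathcal P$. A bound holds *with high probability* (w.h.p.) if, for every fixed $b_0$, it fails with probability at most $n^{-b_0}$ for large $n$, with constants that may depend on $b_0$.

### 3.1 Mean Function

On a cube $I\subset[0,1]^p$ with side $h$ and centre $x_I$, let $\pi(x)$ be the vector of monomials of degree less than $\beta$ in $(x-x_I)/h$. Put $\rho_\mu=(\log n/n)^{1/(3+\kappa)}$. Partition time into $\lceil1/\rho_\mu\rceil$ bins, and the covariate domain into cubes of side $1/\lceil\rho_\mu^{-1/\beta}\rceil$. In each product cell, regress $[Y_{i1}]_{1/\rho_\mu}$ on $\pi(Z_i)$ by least squares, using the first part of the sample. Call the fit $\hat\mu$.

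**Lemma 3.1.** *Under A.1–A.3, $\|\hat\mu-\mu\|_\infty\le C\rho_\mu$ w.h.p.*

For the remaining subjects, define the raw covariances

$$C_i=\{Y_{i1}-\hat\mu(T_{i1},Z_i)\}\{Y_{i2}-\hat\mu(T_{i2},Z_i)\}.$$

### 3.2 Pooled Covariance and Its Leading Subspace

Divide $[0,1]^2$ into $d\times d$ equal cells. Let $\hat G_j$ be the operator whose kernel on a cell is the average of $[C_i]_{\eta^{-1/2}}$ over the subjects of fold $j$ with $(T_{i1},T_{i2})$ in that cell.

Let $\tilde\lambda_1\ge\dots\ge\tilde\lambda_{d_0}$ be the eigenvalues of $\tilde G=\operatorname{sym}(\Pi_{d_0}\hat G_{-1}\Pi_{d_0})$ on the range of $\Pi_{d_0}$. Let $P$ project onto its first $L$ eigenvectors. Then $Q=I-P$ is the sum of the mutually orthogonal projections

$$\Delta_1=\Pi_{2d_0}-P,\qquad \Delta_l=\Pi_{2^ld_0}-\Pi_{2^{l-1}d_0}\quad(l\ge2).$$

**Lemma 3.2.** *Under the conditions of Theorem 3.1 below, w.h.p.,*

$$\max_{k\le L}|\tilde\lambda_k-\lambda_k^*|\le C\rho,\qquad \|G^{1/2}Q\|^2\le C\rho,\qquad \|G^{1/2}\Delta_l\|^2\le C\rho\,4^{-l}\quad(l\ge1).$$

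The directions outside the range of $P$ affect an eigenvalue near $\theta$ through the Schur complement term

$$\Psi(\theta)=PGQ(\theta-QGQ)^{-1}QGP=\sum_{r\ge1}\theta^{-r}PG(QG)^rP .$$

For a vector $\boldsymbol l=(l_1,\dots,l_r)$ of positive integers, put $|\boldsymbol l|=\sum_i l_i$. We estimate $\Psi(\theta)$ by

$$\hat\Psi(\theta)=\sum_{r=1}^J\theta^{-r}\sum_{|\boldsymbol l|\le J}P\hat G_0\Delta_{l_1}\hat G_1\cdots\Delta_{l_r}\hat G_rP . \tag{3.1}$$

This sum has $2^J-1\le2/u$ terms.

### 3.3 Covariate-specific Eigenvalues

Partition $[0,1]^p$ into cubes of side $h=1/\lceil\rho^{-1/\beta}\rceil$, and let $I$ be the cube containing $z$. Let $\hat\Omega$ be the average of $\pi(Z_i)\pi(Z_i)^T$ over the subjects of the first part with $Z_i\in I$. Put $\omega_z(x)=\pi(z)^T\hat\Omega^{-1}\pi(x)$.

Divide $[0,1]^2$ into $d_0\times d_0$ equal cells. Let $\hat H_z$ be the operator whose kernel on a cell is the average of $\omega_z(Z_i)[C_i]_{\rho^{-1/2}}$ over the subjects of the third part with $Z_i\in I$ and $(T_{i1},T_{i2})$ in that cell. For $v\in\{0,u\}$, define on the range of $P$

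$$\hat S_v(\theta)=\operatorname{sym}\{P(\hat G_0+v\hat H_z)P+\hat\Psi(\theta)\}.$$

If $k>L$ or $\tilde\lambda_k<K\rho$, set $\hat\lambda_k(z)=0$. Otherwise let

$$\hat\theta_v=\max\big\{\theta\in\eta\mathbb Z\cap[\tilde\lambda_k/2,\,2\tilde\lambda_k]:\ \nu_k(\hat S_v(\theta))\ge\theta\big\},\qquad \hat\lambda_k(z)=\frac{\hat\theta_u-\hat\theta_0}{u}. \tag{3.2}$$

We evaluate (3.2) on a regular grid of $z$ with mesh of order $\rho^{1/\min(\beta,1)}$. Elsewhere we use the value at the nearest grid point.

**Theorem 3.1.** *Assume A.1–A.6. If $R>R_2$, let $K$ be a sufficiently large constant. If $R=R_2$, let $K=\log^2n$. Then, for all large $n$ and any $N_i\ge2$,*

$$\sup_{\mathcal P}\ \Pr\big\{\mathcal L(\hat\lambda)>CK(\log n/n)^{1/R}\big\}\le n^{-2}.$$

*In particular, $\mathcal L(\hat\lambda)=O\{K(\log n/n)^{1/R}\}$ a.s.*

Call $r_n$ a *lower rate* over a class if $\liminf_n\inf_{\hat\lambda}\sup\Pr\{\mathcal L(\hat\lambda)\ge cr_n\}\ge1/4$ for some $c>0$. Here the infimum is over all estimators and the supremum is over the class. Let $\mathcal P_2\subset\mathcal P$ consist of the models in which all second-order partial derivatives of $\Gamma^*$ are bounded by the constant $M$ of Appendix A. This is the smoothness that JLAW assume for $\Gamma^*$.

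**Theorem 3.2.** *Let $M$ be sufficiently large. The following hold even for Gaussian data with $\mu=0$, uniform designs and error variance one.*

*(a) For any $N_i$, $(\log n/n)^{1/R_1}$ is a lower rate over $\mathcal P_2$, and hence over $\mathcal P$.*

*(b) If $\max_iN_i\le\mathcal M$ for a fixed $\mathcal M$, then $n^{-1/R}$ is a lower rate over $\mathcal P$.*

*(c) If $\max_iN_i\le\mathcal M$, $\beta=2$, $p=1$ and $3<a<9/2$, then $n^{-26a/(61a+18)}$ is a lower rate over $\mathcal P_2$.*

### 3.4 When $\beta=2$

JLAW work with twice differentiable eigenvalues. In that case $R_1\ge R_3$, and $R_2\ge R_1$ exactly when $p=1$ and $a\le5$. The two theorems give the following.

**Corollary 3.1.** *Let $\beta=2$ and let $M$ be sufficiently large.*

*(a) If $p\ge2$ or $a>5$, then*

$$\sup_z\sup_{k\ge1}|\hat\lambda_k(z)-\lambda_k(z)|=O\{(\log n/n)^{2/(p+4)}\}\quad a.s.$$

*This is the minimax rate over both $\mathcal P$ and $\mathcal P_2$, for every choice of $N_i\ge2$.*

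*(b) If $p=1$ and $3<a\le5$, then the error is $O\{(\log n/n)^{14a/(33a+10)}\log^2n\}$ a.s. For bounded $N_i$, this is minimax over $\mathcal P$ up to the logarithmic factors.*

*Remark 3.1.* Our $a$ is the $a_1$ of JLAW. We read the vector norm in their Theorem 3.4 as the maximum norm, because its term $(nh_\lambda^p)^{-1/2}$ does not grow with the number $L_n$ of eigenvalues. Their bound contains

$$L_n^{-a}+L_nh_\lambda^2+(nh_\lambda^p)^{-1/2},$$

which is at least of order $n^{-2/(p+4+p/a)}$ for every tuning. Corollary 3.1 improves on this by a power of $n$, for all $p$, $a$ and $N_i$.

For sparse data their Corollary 3.4 states the exponent $a/\{3(a+2)\}$. For $p=1$ and $a=6$ the exponent rises from $1/4$ to $2/5$. For $p=2$ and $a=4$ it rises from $2/9$ to $1/3$. That corollary omits the term $(nh_\lambda^p)^{-1/2}$, and by Theorem 3.2(a) its rate cannot hold uniformly when $a(p-2)>12$.

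*Remark 3.2.* The exponent in Theorem 3.2(c) is less than $2/5$. So, for a scalar covariate, the regression rate can be unattainable even under the smoothness assumed by JLAW.

## 4 DISCUSSION

When $R=R_1>R_2$, all covariate-specific eigenvalues can be estimated together at the rate for one regression function. With twice differentiable eigenvalues, this covers every covariate of dimension at least two, including the spatial covariate in the imaging application of JLAW.

The results have limitations. In the other regimes the upper and lower bounds differ by logarithms, and sharpness is proved only for bounded $N_i$. Over the smaller class $\mathcal P_2$, the exact exponent for $\beta=2$, $p=1$ and $3<a<5$ is not determined. Finally, the estimator is designed to establish rates. Its tuning depends on $(a,\beta,M)$, and we have not studied its finite-sample behaviour.

## Appendix A: Assumptions

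Fix $p\ge1$, $\beta>0$, $a>3$ and $M>1$. Let $\mathcal H$ be the set of functions on $[0,1]^p$ whose derivatives up to order $\lceil\beta\rceil-1$ are bounded by $M$, those of the highest order being Hölder with exponent $\beta+1-\lceil\beta\rceil$ and constant $M$.

- **A.1** The density $g$ of $T_{ij}$ and the density of $Z$ take values in $[1/M,M]$, and $g$ is $M$-Lipschitz.
- **A.2** $\mathrm E\{U(t)^6\mid Z=z\}\le M$ for all $t,z$, and $\mathrm E\varepsilon_{ij}^6\le M$.
- **A.3** For all $t,z$, $\mu(t,\cdot)\in\mathcal H$ and $\mu(\cdot,z)$ is $M$-Lipschitz.
- **A.4** $\mathrm E\{U(s)-U(t)\}^2\le M(s-t)^2$ for all $s,t$.
- **A.5** $\lambda_k\in\mathcal H$ for all $k$.
- **A.6** $\lambda_k(z)\le Mk^{-a}$ and $\lambda_k(z)-\lambda_{k+1}(z)\ge M^{-1}k^{-a-1}$ for all $k,z$.

For $\beta=2$, A.3 and A.4 are weaker than the bounded second derivatives of $\mu$ and $\Gamma^*$ required by JLAW. Assumption A.5 is their B.5, taken uniformly in $k$, and the gap bound in A.6 is from their condition (3.10).

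Three of our conditions are not listed by JLAW in this form.

1. We assume $\lambda_k(z)\le Mk^{-a}$. This is implicit in their truncation term $L_n^{-a}$.
2. We assume that times and covariates are independent. Otherwise their pooled smoother would target $\mathrm E\{\Gamma(s,t,Z_i)\mid T_{i1}=s,T_{i2}=t\}$ instead of $\Gamma^*$.
3. We assume six moments. Their B.4 requires more than four in general, and more than six at the bandwidth of their Corollary 3.4.

The restriction $a>3$ loses nothing. Assumption A.4 gives $\sum_k\lambda_k^*\|\phi_k'\|^2\le M$. Ky Fan's principle gives $\sum_{k\le j}\|\phi_k'\|^2\ge\pi^2\sum_{k<j}k^2$. Summing by parts, $\sum_kk^2\lambda_k^*<\infty$, which together with the gap bound forces $a>3$.

## Appendix B: Proofs of the Upper Bounds

Throughout, $K$ and then $n$ are taken large. The number of high-probability events used is at most $n^C$, so union bounds over them are left implicit.

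### B.1 Preliminary Bounds

Summing the gaps in A.6 gives $\lambda_k(z)\asymp\lambda_k^*\asymp k^{-a}$. Hence A.4 also holds conditionally on $Z=z$, with a larger constant. By Cauchy–Schwarz, $\Gamma(\cdot,\cdot,z)$ is then $C$-Lipschitz. Moreover,

$$H_z\preceq CG,\qquad \|G^{1/2}(I-\Pi_b)\|^2\le \mathrm E\|(I-\Pi_b)U\|^2\le Mb^{-2}. \tag{B.1}$$

We have $1/(4a)\le q\le1/a$, $J\asymp\log n$ and $m\asymp\rho^{-R}$. Put $w=Lu\log n$. Let $\ell_n$ denote any factor bounded by $C\exp(CJ/\sqrt K)$. Such a factor is at most $Cn^{C/\sqrt K}$, and it is bounded when $K=\log^2n$. The definitions, $R\ge5/2$ and the minimality of $J$ give

$$\log n\le w\le2n\rho^{2+\kappa},\qquad \frac{d_0}m\le C\rho^2,\qquad \frac1\eta\le d^2\le\frac{\ell_n}\eta,\qquad \eta\le2^{1-J}\rho . \tag{B.2}$$

They also give

$$\frac w{m\eta^2}\le C\rho^{e_1}\log n,\qquad \frac{wd}{m^2\eta^2\rho^2}\le\ell_n\rho^{e_2}\log n,$$

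where $e_1=R-2-1/a-q$ and $e_2=2R-9/2-1/a-3q/2$. There are two cases.

- If $q=1/(4a)$, then $e_1\ge1/2-5/(4a)>0$ and $e_2\ge1/2-11/(8a)>0$.
- Otherwise $e_2=7(R-R_2)/2$. Also, $2R\ge(R_1+7R_2)/4$ gives $e_1=2R-4-\kappa-2/a\ge(1-3/a)/4>0$.

With $K$ chosen as in Theorem 3.1, it follows that

$$\frac{\ell_nw}{m\eta^2}\le1,\qquad \frac{\ell_nw}{m\eta^2}\Big(1+\frac d{m\rho^2}\Big)\le CK . \tag{B.3}$$

### B.2 Two Probabilistic Lemmas

Call a variable $\xi$ *$\sigma$-sub-Gaussian* if $\mathrm Ee^{x\xi}\le e^{x^2\sigma^2/2}$ for all real $x$. Call a random operator a *$\sigma$-noise* if it is represented, in a fixed finite orthonormal system, by a matrix with independent $\sigma$-sub-Gaussian entries. For $b>0$ put

$$\|A\|_b=\|A\|+b^{-1/2}\|A\|_F .$$

Note that $\|BA\|_b\le\|B\|\,\|A\|_b$.

**Lemma B.1.** *Let $E$ be a $\sigma$-noise, let $A,A'$ be fixed operators of finite rank, and let $b\ge\log n$. The following hold w.h.p.*

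*(i) $\|A^TEA'\|\le C\sigma\sqrt b\,\|A\|_b\|A'\|_b$.*

*(ii) If $\Delta$ is a fixed orthogonal projection, and $\Delta$ and $A$ have rank at most $b$, then $\|\Delta EA\|\le C\sigma\sqrt b\,\|A\|$ and $\|\Delta EA\|_w\le C\sigma\sqrt b\,\|A\|_w$.*

*Proof.* We may work in finite dimension. For $t>0$ let

$$f(x,y)=t\langle Ax,EA'y\rangle-t^2\sigma^2\|Ax\|^2\|A'y\|^2/2 ,$$

so that $\mathrm Ee^{f(x,y)}\le1$. Let $\gamma=N(0,I/b)\otimes N(0,I/b)$. By Markov's inequality, $\int e^fd\gamma\le n^{b_0}$ with probability at least $1-n^{-b_0}$.

Shift $\gamma$ by a pair of unit vectors $(x_0,y_0)$ to obtain $\gamma'$. Then $\mathrm{KL}(\gamma',\gamma)=b$. The inequality $\int fd\gamma'\le\mathrm{KL}(\gamma',\gamma)+\log\int e^fd\gamma$ gives, for all such pairs at once,

$$t\langle Ax_0,EA'y_0\rangle\le t^2\sigma^2\|A\|_b^2\|A'\|_b^2/2+(1+b_0)b .$$

Taking $t=\sqrt b/(\sigma\|A\|_b\|A'\|_b)$ proves (i). For (ii), apply (i) to $\Delta$ and the projection onto the range of $A$. ∎

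**Lemma B.2.** *Let $\bar\xi$ be the average of at least $m'$ i.i.d. variables that are bounded by $C\tau$ and have variance at most $C$. Suppose $\tau^2\log n\le Cm'$. Then there are a $C/\sqrt{m'}$-sub-Gaussian function $e$ of $\bar\xi$ and a number $|b|\le1/n$ such that $\bar\xi=\mathrm E\bar\xi+b+e$ w.h.p.*

*Proof.* Put $e_0=\bar\xi-\mathrm E\bar\xi$. For $0\le x\le A\sqrt{\log n}$, Bernstein's inequality gives

$$\Pr(\sqrt{m'}\,|e_0|>x)\le2\exp\{-cx^2/(1+A)\}.$$

Let $e'=e_0\mathbf 1\{\sqrt{m'}\,|e_0|\le A\sqrt{\log n}\}$, with $A$ a large constant. Then $e'=e_0$ w.h.p., and $e'$ obeys the displayed tail bound for every $x\ge0$. Cauchy–Schwarz gives $|\mathrm Ee'|=|\mathrm E(e_0-e')|\le1/n$. Take $b=\mathrm Ee'$ and $e=e'-b$. ∎

### B.3 The First-stage Estimators

*Proof of Lemma 3.1.* By Chernoff's bound, each cell contains at least $cn\rho_\mu^{1+\kappa}=c\rho_\mu^{-2}\log n$ subjects w.h.p. By A.1, the matrix $\mathrm E\{\pi(Z)\pi(Z)^T\mid Z\in I\}$ has eigenvalues in $[c,C]$. By Hoeffding's inequality, the same holds w.h.p. for its empirical version in each cell.

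Condition on the design. Clipping changes the mean of a response by at most $C\rho_\mu$. On each cell, $\mu$ is within $C\rho_\mu$ of a polynomial in $z$ of degree less than $\beta$, and least squares reproduces that polynomial. Finally, Bernstein's inequality bounds the cell average of $\pi(Z_i)$ times the centred clipped response by $C\rho_\mu$ w.h.p. ∎

Let $\mathcal F$ be generated by the first part of the sample, the time cells of all other subjects, and the covariate cubes of the third part. We condition on $\mathcal F$ and work on an $\mathcal F$-measurable event of high probability.

**Lemma B.3.** *With high probability,*

$$\hat G_j=\Pi_dG\Pi_d+B_j+E_j,\qquad \hat H_z=\Pi_{d_0}H_z\Pi_{d_0}+B_z+E_z .$$

*The operators $B_j,B_z$ are $\mathcal F$-measurable, with $\|B_j\|\le C\eta$ and $\|B_z\|\le C\rho$. Given $\mathcal F$, $E_j$ is a $C/\sqrt m$-noise depending only on fold $j$, and $E_z$ is a $C\rho/\sqrt w$-noise depending only on the third part.*

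*Proof.* Since $R\ge2+\kappa$ and $q<1/3$, we have $\rho_\mu^2\le\rho^{4/3}\le\eta$. Given the first part and $(T_{i1},T_{i2},Z_i)$, the variable $C_i$ has a bounded third absolute moment. By Lemma 3.1, the conditional mean of $[C_i]_\tau$ is therefore

$$\Gamma(T_{i1},T_{i2},Z_i)+O(\eta+\tau^{-2}).$$

On a time cell of side $1/b$, the conditional density of $(T_{i1},T_{i2})$ is $1+O(1/b)$ times the uniform density, and $\Gamma(\cdot,\cdot,x)$ oscillates by $O(1/b)$. So the averages of $\Gamma(\cdot,\cdot,x)$ under these two densities differ by $O(b^{-2})$.

Times and covariates are independent. Hence the kernel of $\mathrm E(\hat G_j\mid\mathcal F)$ is uniformly within $C\eta$ of that of $\Pi_dG\Pi_d$. Likewise, the kernel of $\mathrm E(\hat H_z\mid\mathcal F)$ is within $C\rho$ of that of $\Pi_{d_0}\bar H_z\Pi_{d_0}$, where $\bar H_z=\mathrm E\{\omega_z(Z)H_Z\mid Z\in I\}$ with $\hat\Omega$ held fixed. This uses $|\omega_z|\le C$, which we now check.

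The cube $I$ contains at least $cn\rho^\kappa\ge c\rho^{-2}\log n$ subjects of the first part. So $\hat\Omega$ is w.h.p. within $C\rho$ of $\mathrm E\{\pi(Z)\pi(Z)^T\mid Z\in I\}$. It follows that $|\omega_z|\le C$ and

$$\mathrm E\{\omega_z(Z)\pi(Z)\mid Z\in I\}=\pi(z)+O(\rho).$$

By A.5, $\lambda_k=c_k^T\pi+O(\rho)$ on $I$ with $\|c_k\|\le C$, uniformly in $k$. All the operators $H_x$ are diagonal in the system $(\phi_k)$, so

$$\|\bar H_z-H_z\|=\sup_k\big|\mathrm E\{\omega_z(Z)\lambda_k(Z)\mid Z\in I\}-\lambda_k(z)\big|\le C\rho .$$

It remains to apply Lemma B.2 to each cell. For $\hat G_j$, the counts are w.h.p. at least $m'=cm/d^2$, and $\eta^{-1}\log n\le Cm'$ by (B.2) and (B.3). For $\hat H_z$, they are at least $m'=cn\rho^\kappa/d_0^2$, and $\rho^{-1}\log n\le Cm'$ by (B.2). In the basis of normalized bin indicators, a matrix entry is the cell value divided by the number of bins. The noise levels are thus $C/\sqrt m$ and $C(n\rho^\kappa)^{-1/2}\le C\rho/\sqrt w$. Different cells use different subjects, so the entries are independent. ∎

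From now on we identify $\hat G_j$ and $\hat H_z$ with the right-hand sides in Lemma B.3.

*Proof of Lemma 3.2.* Write $\Pi=\Pi_{d_0}$. Lemma B.1(ii) and (B.2) give $\|\tilde G-\Pi G\Pi\|\le C\rho$. The nonzero eigenvalues of $\Pi G\Pi$ are those of $G^{1/2}\Pi G^{1/2}$, which is within $C\rho$ of $G$ by (B.1). Weyl's inequality gives $|\tilde\lambda_k-\lambda_k^*|\le C\rho$ for all $k\le d_0$. Consequently,

$$\|G^{1/2}(\Pi-P)\|^2\le\tilde\lambda_{L+1}+C\rho\le C\rho .$$

Together with (B.1), this bounds $G^{1/2}Q$, and hence $G^{1/2}\Delta_1$. For $l\ge2$, use (B.1) with $b=2^{l-1}d_0$. ∎

### B.4 The Bias Correction

Condition also on fold $-1$. Fix $k\le L$ with $\tilde\lambda_k\ge K\rho$, and write $\lambda=\lambda_k^*$. By Lemma 3.2, $\lambda/\tilde\lambda_k\in[0.9,1.1]$. Put

$$W=(K\eta+|G-\lambda|)^{-1},\qquad F=PW^{1/2},\qquad f=(K\eta)^{-1/2}.$$

**Lemma B.4.** *We have $\|F\|_w\le Cf$ and $\|G^{1/2}F\|_w\le C\sqrt\lambda\,f$.*

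*Proof.* It suffices to show that $\|(G+\lambda)^{1/2}F\|_w\le C\sqrt\lambda f$. Write $(G+\lambda)^{1/2}F=AV^{1/2}$, where $V=(G+\lambda)W$ and

$$A=(G+\lambda)^{1/2}P(G+\lambda)^{-1/2}=I-(G+\lambda)^{1/2}Q(G+\lambda)^{-1/2}.$$

The operator $A$ has rank $L$, and $\|A\|\le C$ by Lemma 3.2.

The eigenvalue of $V$ at $\phi_j$ is at most $1+2\lambda/(K\eta+|\lambda_j^*-\lambda|)$, and $V\preceq I$ on the null space of $G$. Hence $\|V\|\le C\lambda f^2$.

By A.6, $|\lambda_j^*-\lambda|\ge c\lambda\min(|j-k|/k,1)$. So $V$ has trace at most $C(\lambda f^2+L\log n)$ on the span of $\phi_1,\dots,\phi_{2k}$, and norm at most $C$ on its orthogonal complement. Since $\|A\|_F^2\le CL$,

$$\|AV^{1/2}\|_F^2\le C(\lambda f^2+L\log n)\le Cw\lambda f^2 .$$

The last step uses $L\log n=wK\rho f^2$ and $K\rho\le2\lambda$. ∎

**Lemma B.5.** *With high probability, $\|F^T\{\hat\Psi(\theta)-\Psi(\theta)\}F\|\le CK^{-1/2}$ for all $\theta\in[\lambda/4,4\lambda]$.*

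*Proof.* The ranges of all projections in (3.1) lie in the range of $\Pi_d$. So in (3.1) we may replace $\hat G_j$ by $\bar G_j+E_j$, where $\bar G_j=G+B_j$. We pass from $\Psi$ to $\hat\Psi$ in three steps.

*Step 1: truncation.* Expand each $Q$ in $\Psi$ as $\sum_l\Delta_l$. By Lemmas 3.2 and B.4,

$$\theta^{-r}\|F^TG\Delta_{l_1}G\cdots\Delta_{l_r}GF\|\le C\lambda f^2x^r4^{-|\boldsymbol l|},\qquad x=C\rho/\theta\le K^{-1/2}.$$

The sum of $x^r$ over all $\boldsymbol l$, of any length $r$, with $|\boldsymbol l|=j$ is $x(1+x)^{j-1}$. By the definition of $J$, the terms with $|\boldsymbol l|>J$ contribute at most $C\lambda f^2xu\le C/K$.

*Step 2: bias.* Let $y=C_0K^{-1/2}$, with $C_0$ a large constant. Recall that $\eta\le2^{1-J}\rho$, and note that $\rho\le\sqrt{\rho\lambda}\le C\theta K^{-1/2}$. For $l\le J$ and $G'\in\{G,\bar G_j,\bar G_j^T\}$, Lemmas 3.2, B.3 and B.4 then give

$$\|\Delta_lG'F\|_w\le y\theta\,2^{-l}f,\qquad \|\Delta_lG'Q\|\le y\theta\,2^{-l}. \tag{B.4}$$

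In each retained term, replace the factors $G$ by $\bar G_0,\dots,\bar G_r$ one at a time. Each of the $r+1$ differences has the form $\theta^{-r}A^TB_jA'$. By (B.4), $\|A\|\,\|A'\|\le Cf^2(y\theta)^r2^{-|\boldsymbol l|}$. The total change is at most $C\eta f^2\sum_r(r+1)y^r\le C/K$.

*Step 3: noise.* Replacing each $\bar G_j$ by $\bar G_j+E_j$ changes a retained term by $\theta^{-r}\sum_{j=0}^rA_j^TE_jA_j'$. Here $A_0=A_r'=F$ and

$$A_j=\Delta_{l_j}\bar G_{j-1}^TA_{j-1},\qquad A_{j-1}'=\Delta_{l_j}(\bar G_j+E_j)A_j'\qquad(1\le j\le r).$$

Both $A_j$ and $A_j'$ are independent of $E_j$ and have rank at most $L\le d_0$.

Put $\xi=\min\{1,\rho^{-1}\sqrt{d_0/m}\}$. Lemma B.1(ii) with $b=2^{l_j}d_0$, together with (B.2), gives

$$\|\Delta_{l_j}E_jA_j'\|_w\le C\rho\,\xi\,2^{l_j/2}\|A_j'\|_w .$$

Combining this with (B.4) and iterating,

$$\|A_j\|_w\|A_j'\|_w\le Cf^2(2y\theta)^r\prod_{i>j}\max(1,\xi2^{l_i/2})\le Cf^2(2y\theta)^r(1+\xi2^{J/2}).$$

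The last inequality holds because $\xi\le1$ and $|\boldsymbol l|\le J$.

Now apply Lemma B.1(i) with $b=w$, and sum over $j$, $\boldsymbol l$ and $r$. There are $\binom Jr$ retained vectors of length $r$, and $\sum_r\binom Jr(r+1)(2y)^r\le(1+4y)^J$ is a factor of type $\ell_n$. The total change is therefore at most

$$\frac{\ell_n}{K\eta}\sqrt{\frac wm}\,\Big(1+\frac1\rho\sqrt{\frac dm}\Big)\le CK^{-1/2},$$

by (B.3). None of the events used depends on $\theta$. ∎

### B.5 Proof of Theorem 3.1

If $k>L$ or $\tilde\lambda_k<K\rho$, then $\lambda_k(z)\le CK\rho$ by A.6, (B.1) and Lemma 3.2. So the estimate zero is accurate enough. Otherwise, fix a grid point $z$, $v\in\{0,u\}$ and $\theta\in[\lambda/4,4\lambda]$. Put

$$G^{(v)}=G+vH_z,\qquad \theta_v=\nu_k(G^{(v)})=\lambda+v\lambda_k(z).$$

Define $\Psi^{(v)}$ like $\Psi$, with $G^{(v)}$ in place of $G$. Let

$$D=\hat S_v(\theta)-PG^{(v)}P-\Psi^{(v)}(\theta),$$

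extended by zero on the range of $Q$.

We first bound $F^TDF$. By (B.1) and Lemmas 3.2 and B.4,

$$\|QGF\|+\|QH_zF\|\le C\sqrt{\rho\lambda}\,f,\qquad \|QGQ\|+\|QH_zQ\|\le C\rho .$$

The resolvents in $\Psi$ and $\Psi^{(v)}$ thus have norm at most $C/\lambda$ and differ by at most $Cu\rho/\lambda^2$. Hence

$$\|F^T(\Psi^{(v)}-\Psi)F\|\le Cu\rho f^2=C/K .$$

Lemmas B.1(i), B.3 and B.4, with (B.3), give

$$\|F^T(\hat G_0-G)F\|+u\|F^T(\hat H_z-H_z)F\|\le Cf^2\big(\eta+\sqrt{w/m}+u\rho\big)\le C/K .$$

With Lemma B.5, we obtain $\|W^{1/2}DW^{1/2}\|=\|F^TDF\|\le CK^{-1/2}\le1$.

The differences $\lambda_j^*-\lambda_k^*$ and $\lambda_j(z)-\lambda_k(z)$ have the same sign, and $H_z$ vanishes on the null space of $G$. Therefore

$$\pm D\preceq K\eta+|G-\lambda|\preceq K\eta+|G^{(v)}-\theta_v| .$$

So the quadratic form of $G^{(v)}+D$ is at least $\theta_v-K\eta$ on unit vectors in the span of $\phi_1,\dots,\phi_k$. It is at most $\theta_v+K\eta$ on unit vectors orthogonal to $\phi_1,\dots,\phi_{k-1}$. By the min–max principle,

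$$|\nu_k(G^{(v)}+D)-\theta_v|\le K\eta .$$

The block of $G^{(v)}+D-\theta$ on the range of $Q$ is negative definite and invertible. Its Schur complement is exactly $\hat S_v(\theta)-\theta$. Hence $\nu_k(\hat S_v(\theta))\ge\theta$ if and only if $\nu_k(G^{(v)}+D)\ge\theta$.

The condition in (3.2) therefore holds when $\theta\le\theta_v-K\eta$, and fails when $\theta>\theta_v+K\eta$. Since $\theta_v\pm(K+1)\eta=\lambda\{1+O(u)\}$, these points lie inside the search interval. Thus $|\hat\theta_v-\theta_v|\le(K+1)\eta$, and (2.1) gives

$$|\hat\lambda_k(z)-\lambda_k(z)|\le2(K+1)\eta/u=2(K+1)\rho .$$

By A.5, passing from the grid to all $z$ adds at most $C\rho$. The almost sure statement follows from the Borel–Cantelli lemma. ∎

## Appendix C: Proofs of the Lower Bounds

The tuning symbols of Section 3 are redefined in this appendix. All models are Gaussian given the covariate, with $\mu=0$, uniform designs and error variance one. Constants in the bounds on likelihoods may depend on $\mathcal M$.

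Let $\varphi$ be smooth and supported in $(0,1/3)$, with $\int\varphi^2=1$. The functions

$$\varphi_k(t)=\sqrt2\,\varphi(t)\cos\Big(\pi k\int_0^t\varphi^2\Big),\qquad k\ge1,$$

are orthonormal, and $\|\varphi_k^{(j)}\|_\infty\le Ck^j$ for $j\le2$. Since $a>3$, every subseries of

$$\sum_kk^{-a}\varphi_k(s)\varphi_k(t) \tag{C.1}$$

has derivatives up to order two bounded by $C$. Fix also a smooth function $\chi:\mathbb R^p\to[0,1]$, supported in $(-1/2,1/2)^p$, with $\chi(0)=1$.

*Proof of Theorem 3.2(a).* Let $h=c_0(\log n/n)^{1/(2\beta+p)}$. Let $z_j$ be the centres of $\lfloor1/h\rfloor^p$ disjoint cubes of side $h$. In model $j$, replace the first eigenvalue of (C.1) by $1+h^\beta\chi\{(z-z_j)/h\}$. These models lie in $\mathcal P_2$ and are $h^\beta$ apart in the loss.

Even if all scores are observed, the Kullback–Leibler divergence of each model from the unperturbed one is at most $Cnh^{2\beta+p}=Cc_0^{2\beta+p}\log n$. The logarithm of the number of models is at least $c\log n$. For small $c_0$, Fano's inequality gives the claim. ∎

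### C.1 Random-sign Mixtures

Let $e_1,e_2,\dots$ be finitely many orthonormal functions with disjoint supports in $(1/3,1)$. Let $V(z)$ be a positive semidefinite matrix, and let $\Gamma_0$ be a subseries of (C.1). For a vector $S$ of signs, let $\mathbb P_S$ be the law of the data under the covariance

$$\Gamma_0(s,t)+\sum_{i,j}S_iS_jV_{ij}(z)e_i(s)e_j(t). \tag{C.2}$$

The eigenvalues of (C.2) do not depend on $S$. Let $\bar{\mathbb P}_V$ be the uniform mixture of the laws $\mathbb P_S$. Put

$$\mathcal I(V)=n^2\sum_{i\ne j}\{\mathrm EV_{ij}(Z)^2\}^2,\qquad \mathcal A(V)=\sup_z\max_{i\ne j}|V_{ij}(z)|\,\|e_i\|_\infty\|e_j\|_\infty .$$

**Lemma C.1.** *Let $\max_iN_i\le\mathcal M$. There is $c_*>0$ with the following property. Suppose that $V$ and $V'$ have the same diagonal for all $z$, and that each satisfies $\mathcal I\le c_*$ and $n\mathcal A^4\to0$. Then $\mathrm{TV}(\bar{\mathbb P}_V,\bar{\mathbb P}_{V'})\le1/2$ for large $n$.*

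*Proof.* Let $\mathbb P_0$ be the law obtained by replacing $V$ with its diagonal. Consider one subject, and condition on its times and covariate. Its covariance matrix $\Sigma_0\succeq I$ under $\mathbb P_0$ is block diagonal, with one block for the times in the support of each $e_i$ and one for the remaining times.

Let $\Sigma_S$ be the covariance matrix under $\mathbb P_S$, and put $A_S=\Sigma_0^{-1/2}\Sigma_S\Sigma_0^{-1/2}-I$. The only nonzero blocks of $A_S$ are $S_iS_jA_{[ij]}$ for $i\ne j$, where $A_{[ij]}$ does not depend on $S$. Moreover, $\|A_S\|\le\mathcal M\mathcal A$, and averaging over the design gives $\mathrm E\|A_{[ij]}\|_F^2\le\mathcal M^2\,\mathrm EV_{ij}(Z)^2$.

A Gaussian integral shows that the product of the two conditional likelihood ratios, for $S$ and $S'$, has $\mathbb P_0$-mean

$$\det(I-A_SA_{S'})^{-1/2}=1+\frac12\sum_{i\ne j}\|A_{[ij]}\|_F^2\,\sigma_i\sigma_j+O(\mathcal A^4),\qquad \sigma_i=S_iS_i'.$$

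Average over the design, multiply over subjects and use $1+x\le e^x$. This gives

$$1+\chi^2(\bar{\mathbb P}_V,\mathbb P_0)\le e^{Cn\mathcal A^4}\,\mathrm E_\sigma\exp\Big(\sum_{i\ne j}c_{ij}\sigma_i\sigma_j\Big),\qquad \sum c_{ij}^2\le\mathcal M^4\,\mathcal I(V).$$

For independent uniform signs, the last expectation is at most $\exp(C\sum c_{ij}^2)$ once $\sum c_{ij}^2$ is below an absolute constant (Rudelson and Vershynin, 2013, proof of Theorem 1.1). For small $c_*$, the divergence is thus at most $1/4$, and $\mathrm{TV}(\bar{\mathbb P}_V,\mathbb P_0)\le1/4$. The same law $\mathbb P_0$ serves for $V'$. ∎

Suppose that all models in both mixtures lie in the class, and that the two eigenvalue sequences are at least $\rho/2$ apart in the loss. An estimator with loss below $\rho/4$ then identifies the mixture. By Lemma C.1 it fails with probability at least $1/4$ under some model, so $\rho$ is a lower rate.

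### C.2 Completing the Spectrum

In the constructions below, $\rho\to0$, and the matrices $V,V'$ have eigenvectors that do not depend on $z$. Their nonzero eigenvalues keep the same order for all $z$, and consist of:

- at most $\rho^{-1/a}$ values in $[\rho,4\rho]$, with gaps at least $\rho^{1+1/a}/2$;
- possibly one more value in $[2\eta,4\eta]$, where $\eta=o(\rho)$.

Obtain $\Gamma_0$ from (C.1) by deleting the terms with $k^{-a}\in[\rho/2,5\rho]$. When $\eta$ is used, also delete those with $k^{-a}\in[\eta,5\eta]$.

The deleted indices form at most two intervals, each with a bounded ratio of endpoints. So each eigenvalue $x$ of (C.2) has rank between $cx^{-1/a}$ and $Cx^{-1/a}$, and is followed by a gap of at least $cx^{1+1/a}$. Hence A.6 holds for large $M$. The largest eigenvalues of $V$ and $V'$ have the same rank in their respective spectra.

### C.3 Proof of Theorem 3.2(b)

The case $R=R_1$ follows from part (a).

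**The case $R=R_3$.** Let $\rho=c_0n^{-2/5}$ and $d=3\lceil\rho^{-1/2}\rceil$. Let $e_1,\dots,e_d$ be normalized copies of $\varphi$, compressed by the factor $d$ and placed side by side in $(2/3,1)$. Write $\psi=d^{-1/2}(1,\dots,1)^T=\psi_1+\psi_2$, where $\psi_1$ keeps the first $d/3$ coordinates. Take

$$V=3\rho\,\psi\psi^T,\qquad V'=3\rho(\psi_1\psi_1^T+\psi_2\psi_2^T).$$

The diagonals agree. The nonzero eigenvalues are $3\rho$ for $V$, and $2\rho,\rho$ for $V'$. On the support of $e_i$, $\mathrm EU'(t)^2=V_{ii}e_i'(t)^2\le C\rho d^2\le C$, so A.4 holds. For both matrices, $\mathcal A\le C\rho$ and $\mathcal I\le Cn^2\rho^4/d^2\le Cc_0^5$. Lemma C.1 applies for small $c_0$.

**The case $R_2>\max(R_1,R_3)$.** Here $5/18<\kappa<2/3$, so $R_2<8/3$ and $R_2<2+\kappa+1/a$. Put

$$\rho=c_0n^{-1/R_2},\quad \delta=\rho^{1+1/a},\quad w=\lceil n\rho^{2+\kappa}/c_1\rceil,\quad \eta=w\delta,\quad d=\lceil\eta^{-1/2}\rceil .$$

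Then

$$w\to\infty,\qquad \eta/\rho=w\rho^{1/a}\to0,\qquad w\le d,\qquad n\rho^4\to0 . \tag{C.3}$$

As the functions $e_i$, use $w$ normalized copies of $\varphi$ compressed by the factor $w$ in $(1/3,2/3)$, followed by $d$ copies compressed by the factor $d$ in $(2/3,1)$.

*Construction.* For $j\le w$, put $x_j=2\rho-j\delta$ and $v_j=(2\delta/x_j)^{1/2}$. With $\psi=d^{-1/2}(1,\dots,1)^T$, let

$$\Lambda=\operatorname{diag}(x_1,\dots,x_w),\qquad B=\begin{pmatrix}I_w\\ \psi v^T\end{pmatrix}.$$

The nonzero eigenvalues of $B\Lambda B^T$ are those of $\Lambda^{1/2}B^TB\Lambda^{1/2}=\Lambda+2\delta\mathbf 1\mathbf 1^T$. They are the roots of $\sum_j2\delta/(x-x_j)=1$, and they interlace the $x_j$.

Consecutive roots $x'<x_j<x$ are more than $\delta/2$ apart. Indeed, subtracting their equations gives

$$\frac1{(x-x_j)(x_j-x')}=\sum_{i\ne j}\frac1{(x-x_i)(x'-x_i)} .$$

If $x-x'\le\delta/2$, the left side is at least $16/\delta^2$. The right side is then at most $2\delta^{-2}\sum_{i\ge1}(i-1/2)^{-2}=\pi^2/\delta^2$, a contradiction.

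The largest root $\theta$ lies in $[x_w+2\eta,\,x_1+2\eta]$, so $\eta\le\theta-x_j\le3\eta$ for all $j$. Its eigenvector for $B\Lambda B^T$ is $By$, where $y$ is the unit vector with $y_j\propto\sqrt{x_j}/(\theta-x_j)$. The $y_j$ are positive, decreasing and of order $w^{-1/2}$. Also $(v^Ty)^2\le\|v\|^2\le2\eta/\rho$, so $1\le\|By\|^2\le1+o(1)$.

Let $z_0$ be the centre of $[0,1]^p$, and put $b(z)=\rho\,\chi\{(z-z_0)/\rho^{1/\beta}\}$. Define

$$V(z)=B\{\Lambda+b(z)yy^T\}B^T,$$

$$V'(z)=\operatorname{diag}\{x_j+b(z)y_j^2\}\ \oplus\ \{2\eta+b(z)(v^Ty)^2\}\psi\psi^T .$$

Since $v^T\Lambda v=2\eta$, the two matrices have the same diagonal.

*Membership in $\mathcal P$.* In $V$, only the largest eigenvalue varies with $z$. It equals $\theta+b(z)\|By\|^2$. In $V'$, the first $w$ eigenvalues have gaps at least $\delta$, because the $y_j$ decrease, and the remaining nonzero eigenvalue lies in $[2\eta,4\eta]$. So Section C.2 applies and gives A.6.

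Each eigenvalue is a constant plus a bounded multiple of $b$, which gives A.5. On the supports of the $e_i$ we have $\mathrm EU'(t)^2\le C\max(\rho w^3,\eta d^2)\le C$, because $w\le\rho^{-1/a}$. This gives A.4. The conditional variances are bounded, which gives A.2.

*Separation.* At $z_0$, the largest eigenvalue of $V$ is at least $x_1+\rho$. That of $V'$ is at most $x_1+C\rho/w$. They differ by at least $\rho/2$ for large $n$.

*Closeness of the mixtures.* For both matrices, the off-diagonal entries are

- $O\{b(z)/w\}$ in the $w\times w$ block,
- $O(\sqrt{\rho\delta/d})$ in the $w\times d$ block,
- $O(\eta/d)$ in the $d\times d$ block.

Hence $\mathcal A\le C\rho$. Since $\mathrm Eb(Z)^2\le\rho^{2+\kappa}$,

$$\mathcal I\le C\Big\{\Big(\frac{n\rho^{2+\kappa}}w\Big)^2+\frac{n^2w\rho^2\delta^2}d+\frac{n^2\eta^4}{d^2}\Big\}. \tag{C.4}$$

The first term in braces is at most $c_1^2$. The third is $(w/d)(\eta/\rho)^2=o(1)$ times the second. The second is at most

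$$n^2w^{3/2}\rho^2\delta^{5/2}\le Cc_1^{-3/2}n^{7/2}\rho^{(15+3\kappa+5/a)/2}=Cc_1^{-3/2}c_0^{7R_2/2}.$$

Choose $c_1$ small, and then $c_0$ small. Lemma C.1 applies, and $\rho$ is a lower rate. ∎

### C.4 Proof of Theorem 3.2(c)

Use the last construction with $\kappa=1/2$ and two changes:

$$\rho=c_0n^{-1/R'}\ \text{ with }\ R'=\frac{61a+18}{26a},\qquad d=\lceil(\eta\rho)^{-1/4}\rceil .$$

For $3<a<9/2$ we have $5/2<R'<5/2+1/a$, so (C.3) still holds. The second derivatives of the kernel on the three blocks are bounded by $C\rho w^3$, $C\sqrt{\rho\eta}\,d^2$ and $C\eta d^2$. All three are bounded, so the models lie in $\mathcal P_2$. The second term in (C.4) is now at most

$$n^2w^{5/4}(\rho\delta)^{9/4}\le Cc_1^{-5/4}(n\rho^{R'})^{13/4},$$

which is small for small $c_0$. The rest of the argument is unchanged. ∎
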